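# A uniqueness theorem for the Tukey depth of multivariate fuzzy sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The Tukey depth of a fuzzy set is the infimum of the univariate Tukey depths of the values of its support function. Any other family of continuous numerical features, linear or not, could be used in the same way. We prove a dichotomy for convex fuzzy sets in $\mathbb R^p$, $p\ge2$. Suppose that the features separate fuzzy sets, and that the resulting depth is affine invariant and monotone along segments from a deepest element. Then either it equals the Tukey depth for every distribution, or it collapses: for every $n$ there is a sample of size $n$ in which no fuzzy set has depth above $1/n$. For compact convex sets, the axiom of vanishing at infinity can replace separation. Examples show that separation, invariance, monotonicity and the restriction $p\ge2$ are all needed.

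## 1. Introduction

Zadeh [20] proposed fuzzy sets as a model of imprecision, and Tukey [18] proposed depth as a way of ranking multivariate observations from the center outwards. The Tukey depth of a point of $\mathbb R^p$ is the infimum of the probabilities of the closed halfspaces containing it. Much of its usefulness rests on Rado's centerpoint theorem [17], by which every distribution has a point of depth at least $1/(p+1)$. This is, for instance, the source of the robustness of the Tukey median [6].

González-De La Fuente, Nieto-Reyes and Terán [9] gave axioms for a depth on fuzzy data and extended the Tukey depth to that setting. Since fuzzy sets do not form a linear space, they had to decide what a halfspace is. They chose the sets on which one value $s_A(u,\alpha)$ of the support function lies above or below a threshold. Their reasons were that these functionals extend the inner product, identify each fuzzy set and respect fuzzy arithmetic. The resulting depth has since been studied in connection with random convex sets [10] (see also [3]), medians [11] and continuity [12].

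Many other families have those three properties. One can use mids and spreads, or add Steiner points, mean widths or averages over the levels. One can also use nonlinear quantities such as volumes and distances. There are good reasons to try. A richer family detects more kinds of outliers, and the Tukey depth is not always maximal at the center for one of the two notions of symmetry in [9].

The same decision arises for functional data. Using all continuous linear functionals gives depth zero almost everywhere in many standard models [4,7]. Mosler and Polyakova [14] therefore take an infimum over a smaller family, chosen to suit the application.

Our objective is to show that, for fuzzy sets in dimension $p\ge2$, the choice made in [9] is forced. We allow an arbitrary family of continuous real features that separates fuzzy sets. Of the axioms in [9] we require only affine invariance and monotonicity. We also ask for a very weak centerpoint property: for some $n$, every sample of size $n$ admits a fuzzy set of depth greater than $1/n$. Theorem 4.1 states that the depth is then the Tukey depth, with the same numerical values for every distribution. Within this class, therefore, the Tukey depth cannot be refined, and its behavior under (mid, spr)-symmetry cannot be repaired.

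The closest characterization we know is that of Nagy, Mrkvička and Elías [15] for functional depths. There, central regions are required to be convex with respect to pointwise bands, and the depth is shown to be of infimal type. Here we start from an infimum over unknown features and derive the bands. We use the standard relation between centerpoints and Helly numbers [2,13,19], whose underlying induction also appears in universal algebra [1]. Our passage from invertible to singular matrices by continuity follows Gardner, Hug and Weil [8].

Section 2 fixes the notation and Section 3 defines the class of depths under study. Section 4 presents the main results, and Section 5 examines their assumptions. The proofs are collected in Section 6, and Section 7 contains some closing remarks.

## 2. Preliminaries and notation

### 2.1. Fuzzy sets and support functions

Let $\mathcal K_c(\mathbb R^p)$ be the class of non-empty compact convex subsets of $\mathbb R^p$. Let $\mathcal F=\mathcal F_c(\mathbb R^p)$ be the class of functions $A:\mathbb R^p\to[0,1]$ whose levels $A_\alpha=\{A\ge\alpha\}$, $0<\alpha\le1$, and closed support $A_0$ belong to $\mathcal K_c(\mathbb R^p)$. Sets are identified with their indicator functions. Sums and products by scalars or matrices are taken levelwise. The support function and the supremum metric are
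$$
s_A(u,\alpha)=\max_{x\in A_\alpha}\langle u,x\rangle,\qquad 
d_\infty(A,B)=\sup_{u\in\mathbb S^{p-1},\,\alpha\in[0,1]}|s_A(u,\alpha)-s_B(u,\alpha)|.
$$
Topological terms refer to $d_\infty$; see [5] for background. The mid and the spread of $A$ are the odd and even parts of $s_A$ in $u$. The canonical basis is $e_1,\dots,e_p$.

Since $s_A$ may jump in $\alpha$, it is convenient to split each level in two. Let
$$
I=\{\alpha^-:0<\alpha\le1\}\cup\{\alpha^+:0\le\alpha<1\},
$$
ordered by $\alpha^-<\alpha^+<\beta^-$ for $\alpha<\beta$. In the order topology, $I$ is the classical split interval, a compact Hausdorff space. The intervals $[\alpha^+,\beta^-]$ with $\alpha<\beta$ are closed and open and form a base. We call them *blocks*. Put
$$
A_{\alpha^-}=A_\alpha,\qquad A_{\alpha^+}=\operatorname{cl}\bigcup_{\beta>\alpha}A_\beta .
$$
Then $s_A$ is a continuous function on $T=\mathbb S^{p-1}\times I$.

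**We identify $A$ with $s_A$.** Let $V\subset C(T)$ be the space of differences of such functions, with the supremum norm. A minus sign between its elements always denotes a difference of functions. We use three elementary facts.

**(F1)** $\mathcal F$ is the closed convex cone of those $f\in C(T)$ such that $f(u,a)$ is a support function in $u$ and is non-increasing in the level $a$.

**(F2)** $\mathcal F$ is closed under pointwise maxima, so $V$ is a vector lattice. Given finitely many $f_i\in V$, there is $B\in\mathcal F$ such that all $B+f_i$ belong to $\mathcal F$.

**(F3)** Let $J$ be a block and let $h$ be a difference of support functions of compact convex sets, for instance a smooth function on $\mathbb S^{p-1}$. Then $(h\otimes1_J)(u,a)=h(u)1_J(a)$ belongs to $V$.

For (F3), note that $h\otimes1_{[0^+,\beta^-]}\in\mathcal F$ whenever $h$ is a non-negative support function.

The *support functionals* are the evaluations $\delta_t(f)=f(t)$, $t\in T$. Functions are extended to $u\in\mathbb R^p$ by positive homogeneity. Every $p\times p$ matrix then acts linearly on $V$ by $(Mf)(u,a)=f(M^\top u,a)$, and $Mf$ depends continuously on $M$.

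### 2.2. Statistical depth

A fuzzy random variable $\mathcal X$ is a map from a probability space to $\mathcal F$ whose levels are random compact sets. Depth with respect to a sample means depth with respect to its empirical distribution. We recall three of the axioms in [9].

**(P1)** $D(MA+B;M\mathcal X+B)=D(A;\mathcal X)$ for all non-singular $M$ and all $A,B\in\mathcal F$.

**(P3a)** If $A$ maximizes $D(\cdot;\mathcal X)$, then $D((1-\theta)A+\theta B;\mathcal X)\ge D(B;\mathcal X)$ for all $B\in\mathcal F$ and $\theta\in[0,1]$.

**(P4a)** If $A$ maximizes $D(\cdot;\mathcal X)$ and $B\ne\{0\}$, then $D(A+\theta B;\mathcal X)\to0$ as $\theta\to\infty$.

A *semilinear depth* satisfies these axioms and P2, which requires maximality at the center for some notion of symmetry. Two such notions are given in [9]. The variable $\mathcal X$ is *$F$-symmetric* about $A$ if each $s_{\mathcal X}(u,\alpha)$ is symmetrically distributed about $s_A(u,\alpha)$. It is *(mid, spr)-symmetric* about $A$ if the corresponding condition holds for every mid and every spread.

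The Tukey depth of [9] is
$$
D_{FT}(A;\mathcal X)=\inf_{t\in T}\min\{P(s_{\mathcal X}(t)\le s_A(t)),\,P(s_{\mathcal X}(t)\ge s_A(t))\}. \tag{1}
$$
The original definition uses $\mathbb S^{p-1}\times[0,1]$. Both infima equal the infimum over the levels $\alpha^-$ alone. Indeed, let $\alpha_k\downarrow\alpha$. By Fatou's lemma, each probability in (1) at $(u,\alpha^+)$ is at least the upper limit of those at $(u,\alpha_k^-)$; compare [12]. By [9, Theorem 6.6], $D_{FT}$ is a semilinear depth for $F$-symmetry.

## 3. Depth functions of halfspace type

**Definition 3.1.** A *feature* is a continuous function $\phi:\mathcal F\to\mathbb R$ such that $\phi(\mathcal X)$ is measurable for every fuzzy random variable $\mathcal X$. The *depth of halfspace type* generated by a non-empty family $\Phi$ of features is
$$
D_\Phi(A;\mathcal X)=\inf_{\phi\in\Phi}\min\{P(\phi(\mathcal X)\le\phi(A)),\,P(\phi(\mathcal X)\ge\phi(A))\}. \tag{2}
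$$
The family is *separating* if, whenever $A\ne B$, some $\phi\in\Phi$ has $\phi(A)\ne\phi(B)$.

Separation says exactly that a constant fuzzy random variable has its value as the only deepest element. No linearity, convexity or invariance is imposed on the individual features. Infima of multivariate Tukey depths of vectors of features are included, by taking linear combinations of the coordinates.

In a sample of size $n$, the values of $D_\Phi$ are multiples of $1/n$, and every observation has depth at least $1/n$.

**Definition 3.2.** The depth $D_\Phi$ *collapses* if, for every $n$, there is a sample of size $n$ in which every fuzzy set has depth at most $1/n$.

In such a sample all observations are tied and each of them is a median. A depth that collapses satisfies no centerpoint theorem, whatever the positive constant.

**Example 3.3.** Add to the support functionals their averages $\int_0^1s_A(u,\alpha)\,d\alpha$. Let $B_\alpha$ be the centered ball of radius $1-\alpha$. For $i=1,\dots,n$, obtain $A_i$ from $B$ by changing that radius to $1-(i-1)/n$ when $(i-1)/n<\alpha\le i/n$.

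At each $t\in T$, at least $n-1$ observations agree with $B$. Hence only $B$ could have depth at least $2/n$. But its averages are smaller than those of every observation, so its depth is $0$. This depth collapses.

The usual application of Helly's theorem shows that $D_{FT}$ behaves differently.

**Proposition 3.4.** *Let $A_1,\dots,A_n\in\mathcal F$ with $n\ge p+2$. There is $C\in\mathcal F$ such that, for every $t\in T$, the value $s_C(t)$ lies between the $(p+1)$-th largest and the second largest of the $s_{A_i}(t)$. In particular, $D_{FT}$ does not collapse.*

## 4. Uniqueness of the Tukey depth

Our main result is the converse.

**Theorem 4.1.** *Let $p\ge2$ and let $\Phi$ be a separating family of features such that $D_\Phi$ satisfies P1 and P3a. Then exactly one of the following holds.*

1. *$D_\Phi(A;\mathcal X)=D_{FT}(A;\mathcal X)$ for every $A\in\mathcal F$ and every fuzzy random variable $\mathcal X$.*
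2. *$D_\Phi$ collapses.*

Properties P1 and P3a hold for every semilinear depth. By [9, Proposition 5.3], they also hold for the geometric depths of that paper, for all its metrics $d_r$ and $\rho_r$.

When the features are linear, that is, additive and positively homogeneous, the features themselves are determined.

**Corollary 4.2.** *Let $p\ge2$ and let $\Phi$ be a separating family of linear features. Assume that $\phi\circ M$ is a multiple of a member of $\Phi$ whenever $\phi\in\Phi$ and $M$ is non-singular. Then $D_\Phi$ avoids collapse if and only if every member of $\Phi$ is a multiple of a support functional.*

Thus, for $p\ge2$, adding any further linear feature and its linear images to the Tukey depth causes collapse. So does replacing support values by mids and spreads, which would be the obvious way to accommodate (mid, spr)-symmetry. Nonlinear features cannot accommodate it either.

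**Corollary 4.3.** *Under the assumptions of Theorem 4.1, a depth $D_\Phi$ that does not collapse satisfies P2 for $F$-symmetry and fails P2 for (mid, spr)-symmetry.*

For set-valued data, the definitions and axioms are read with $\mathcal K_c(\mathbb R^p)$ in place of $\mathcal F$. Separation then follows from the axioms, and collapse survives small perturbations of the data.

**Theorem 4.4.** *Let $p\ge2$ and let $\Phi$ be a non-empty family of Hausdorff continuous functions on $\mathcal K_c(\mathbb R^p)$ such that $D_\Phi$ satisfies P1, P3a and P4a. Then either $D_\Phi=D_{FT}$ for all compact convex random sets, or, for every $n$, the samples with maximal depth $1/n$ form a non-empty open subset of $\mathcal K_c(\mathbb R^p)^n$.*

## 5. Necessity of the assumptions

Each depth in this section differs from $D_{FT}$ and does not collapse. Note that P3a always holds for linear features, since $D_\Phi(\cdot;\mathcal X)$ is then an infimum of quasiconcave functions.

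**Example 5.1 (separation).** Use only the features $s_A(u,0)$, $u\in\mathbb S^{p-1}$. Then P1 and P3a hold, and $D_\Phi\ge D_{FT}$ excludes collapse. Unlike $D_{FT}$, this depth does not distinguish fuzzy sets with the same support.

**Example 5.2 (dimension and invariance).** Add to the support functionals the single feature $s_A(e_1,1)+s_A(-e_1,1)$. The family is separating and P3a holds. We check in Section 6.4 that the depth does not collapse. In the sample $\{0\},\{e_1\}$, the segment $[0,e_1]$ has depth $0$, whereas its Tukey depth is $1/2$.

For $p=1$, property P1 also holds, so Theorem 4.1 fails in dimension one. For $p\ge2$, the example shows that P1 cannot be omitted.

**Example 5.3 (monotonicity).** Add to the support functionals all the features
$$
\phi(A)=\max\{s_A(u,\alpha)-c,\ s_A(-u,\alpha)\},\qquad u\in\mathbb S^{p-1},\ \alpha\in[0,1],\ c\in\mathbb R.
$$
The transformations in P1 permute these features up to increasing affine changes of scale, so P1 holds.

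Take $n=2p+2$ and $C$ as in Proposition 3.4. Its upper bound shows that $\phi(C)$ is at most the second largest $\phi(A_i)$. Let $r$ be the second smallest. At least $2p+1$ observations have $\phi\ge r$, so one of the two terms in the maximum is at least $r$ for $p+1$ observations. Hence $\phi(C)\ge r$. Thus $C$ has depth at least $2/n$, and there is no collapse. However, $\{0\}$ has depth $0$ in the sample $\{e_1\},\{-e_1\}$.

## 6. Proofs

To prove Theorem 4.1, we first replace the features by linear functionals, which need not be continuous. We then identify those functionals on fuzzy numbers, and finally on all fuzzy sets.

**Proof of Proposition 3.4.** For $\alpha\in(0,1]$, put
$$
K_j=\operatorname{conv}\bigcup_{i\ne j}(A_i)_\alpha,\qquad C_\alpha=\bigcap_jK_j .
$$
Fix $u$, let $r$ be the $(p+1)$-th largest $s_{A_i}(u,\alpha)$, and let $G=\{x:\langle u,x\rangle\ge r\}$. Any $p+1$ of the $K_j$ contain a common $(A_i)_\alpha$. Any $p$ of them contain a common $(A_i)_\alpha$ that meets $G$. By Helly's theorem, $C_\alpha$ meets $G$.

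Moreover, $C_\alpha=\{x:\langle u,x\rangle\le q(u,\alpha)\text{ for all }u\}$, where $q$ is the second largest support value. Since $q$ is bounded, non-increasing and left continuous in $\alpha$, the $C_\alpha$ are the levels of some $C\in\mathcal F$. Both bounds hold at the levels $\alpha^-$, and hence on $T$ by continuity. ∎

### 6.1. Hulls and admissible functionals

For a finite non-empty $S\subset\mathcal F$, define
$$
H(S)=\{A\in\mathcal F:\ \min_S\phi\le\phi(A)\le\max_S\phi\ \text{ for all }\phi\in\Phi\}.
$$
This is the set of elements with positive depth in any sample whose set of values is $S$. In a sample $A_1,\dots,A_n$ with $n\ge2$,
$$
A\text{ has depth at least }2/n\iff A\in H(\{A_i:i\ne j\})\text{ for every }j. \tag{3}
$$

Call $Y\subset\mathcal F$ *full* if $H(S)\subset Y$ for every finite non-empty $S\subset Y$. Preimages of intervals under members of $\Phi$ are full, and so are intersections of full sets. Thus $H(S)$ is closed and full. If $\Phi$ is separating, singletons are full.

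**Lemma 6.1.** *Suppose that every sample of size $N+1$ admits a fuzzy set of depth at least $2/(N+1)$. A family of full sets has a common element in either of the following cases.*

*(a) The family is finite, and any $N$ or fewer members have a common element.*

*(b) There is a finite set $S$ such that any $N$ or fewer members have a common element in $S$.*

*Proof.* For (a), use induction on the number $m>N$ of sets $Y_1,\dots,Y_m$. Choose $A_j\in\bigcap_{i\ne j}Y_i$ for $j=1,\dots,N+1$. Each $Y_i$ contains all these observations except possibly one. By (3), an element of depth at least $2/(N+1)$ belongs to every $Y_i$. For (b), apply (a) to the finitely many sets $H(S\cap Y)$. ∎

**Lemma 6.2.** *Assume P1 and P3a.*

*(a) If $A\in H(S)$, then $MA+B\in H(MS+B)$ for every $B\in\mathcal F$ and every matrix $M$. The converse holds for non-singular $M$. Consequently, preimages of full sets under $A\mapsto MA+B$ are full for every $M$.*

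*(b) Full sets are convex.*

*Proof.* For non-singular $M$, part (a) follows from P1. For singular $M$, approximate by non-singular matrices and use the continuity of the features.

For (b), consider the sample $A,A,B$. The depth of $A$ is at least $2/3$. An element of depth $1$ has the same features as $A$, so $A$ is deepest. Since $B$ has positive depth, P3a shows that the segment from $A$ to $B$ lies in $H(\{A,B\})$. ∎

Call a linear functional $\ell:V\to\mathbb R$ *admissible* if
$$
\min_S\ell\le\ell(A)\le\max_S\ell\qquad\text{whenever }A\in H(S).
$$
The preimage in $\mathcal F$ of an interval under an admissible functional is full. Under the assumptions of Lemma 6.2, $\ell\circ M$ is admissible for every admissible $\ell$ and every matrix $M$.

**Lemma 6.3.** *Assume P1 and P3a. Let $\phi\in\Phi$ and $\inf\phi<r<\sup\phi$. There are $c\in\mathbb R$ and an admissible functional $\ell$, upper semicontinuous on $\mathcal F$, such that $\{\phi<r\}=\{A\in\mathcal F:\ell(A)<c\}$.*

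*Proof.* The open set $G=\{\phi<r\}$ and its complement are full, hence convex. Choose $A_0,A_1$ with $\phi(A_0)<r<\phi(A_1)$. Let $Q\subset\mathcal F$ be the convex hull of a finite set containing both.

There is a non-constant affine function $L_Q$ on the affine hull of $Q$ that is non-positive on $Q\cap G$ and non-negative on $Q\setminus G$. Both sets have interior points in that affine hull, so $L_Q$ takes both signs on $Q$. A zero of $L_Q$ in $Q$ is therefore a limit of points of $Q$ where $L_Q>0$, and lies outside $G$. Hence
$$
Q\cap G=Q\cap\{L_Q<0\}.
$$
This identity determines the zero hyperplane of $L_Q$, so $L_Q$ is unique under the normalization $L_Q(A_0)=-1$. The $L_Q$ are therefore consistent and define an affine function $L$ on $\mathcal F$ with $G=\{L<0\}$. Write $L=\ell-c$, with $\ell$ linear on $V$.

Let $\gamma\in\mathbb R$. Since $L$ takes both signs, there are $\theta\in(0,1]$ and $B\in\mathcal F$ with $\theta\gamma+(1-\theta)L(B)=0$. Then $\{L<\gamma\}$ is the preimage of $G$ under $A\mapsto\theta A+(1-\theta)B$. It is thus open and full, and its complement is full. Since $\gamma$ is arbitrary, $\ell$ is upper semicontinuous and admissible. ∎

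### 6.2. Admissible functionals on fuzzy numbers

Throughout Sections 6.2 and 6.3, the assumptions of Theorem 4.1 are in force and $D_\Phi$ does not collapse. Fix $N\ge1$ as in Lemma 6.1.

For $v\in\mathbb R^p$, let $\pi_v$ be the matrix $e_1v^\top$, so that
$$
(\pi_vf)(\pm e_1,a)=f(\pm v,a).
$$
Each set of the form $\{A:\pi_vA=w\}$ is full, by separation and Lemma 6.2.

The elements of $\pi_{e_1}\mathcal F$ are the fuzzy sets supported on the first axis. We call them *fuzzy numbers*. Their span $W=\pi_{e_1}V$ is identified isometrically with a space of functions on $T_1=\{\pm e_1\}\times I$. Inequalities in $W$, strict or not, are required at every point of $T_1$. The constant function $\mathbf 1\in W$ is the segment $[-e_1,e_1]$.

An element $w\in W$ is a fuzzy number exactly when it is non-increasing in the level and $w(e_1,a)+w(-e_1,a)\ge0$ for all $a$. Finitely many elements of $W$ can be made fuzzy numbers by adding the same fuzzy number to all of them.

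Given at least two nodes $x_0<\dots<x_m$, put $v_k=x_ke_1+e_2$. Call $z_0,\dots,z_m\in W$ a *convex sequence* if the slopes $(z_{k+1}-z_k)/(x_{k+1}-x_k)$ are non-decreasing. For every $A\in\mathcal F$, the sequence $(\pi_{v_k}A)_k$ is convex. The following converse lets us encode a whole sequence in one fuzzy set.

**Lemma 6.4.** *Let $(z_k)$ be a convex sequence whose terms are non-increasing in the level. For every sufficiently large $C>0$ there is $A\in\mathcal F$ such that $\pi_{v_k}A=z_k+C\mathbf 1$ for all $k$.*

*Proof.* For $a\in I$, let
$$
A_a=\{y\in\operatorname{span}(e_1,e_2):\ \sigma\langle y,v_k\rangle\le z_k(\sigma e_1,a)+C\ \text{ for all }k\text{ and }\sigma=\pm1\}.
$$
For large $C$ the right-hand sides are at least $1$. These compact polygons are nested. If all right-hand sides change by factors in $[1-\varepsilon,1+\varepsilon]$, the new polygon lies between the corresponding multiples of the old one. Hence they depend continuously on $a$ and define $A\in\mathcal F$.

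It remains to check that each bound is attained. Fix $k,\sigma,a$. By convexity, the line $\beta x+\gamma$ interpolating the values $z_j(\sigma e_1,a)$ at node $k$ and an adjacent node lies below or on all the other values. Its coefficients are bounded uniformly in $k,\sigma,a$. The point $y=\sigma(\beta e_1+(\gamma+C)e_2)$ satisfies the constraints of sign $\sigma$, with equality at $k$. For large $C$ it also satisfies those of the opposite sign. ∎

**Lemma 6.5.** *An admissible functional does not take both signs on $\{w\in W:w\ge0\}$.*

*Proof.* Suppose that $\ell$ does. Adding small constants and rescaling, we find $f,g>0$ in $W$ with $\ell(f)=1$ and $\ell(g)=-1$. Add a fixed fuzzy number to the partial sums of $f+g+f+g+\cdots$. This gives fuzzy numbers
$$
w_0<w_1<\dots<w_{2N+1}
$$
on which $\ell$ alternates between two values. Let $S_0$ and $S_1$ consist of the terms of even and odd index, respectively. The closed convex sets $H(S_0)$ and $H(S_1)$ are disjoint, because $\ell$ is admissible.

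An *alternating chain of length $m$* between fuzzy numbers $w$ and $w'$ is a sequence of fuzzy numbers with
$$
w<z_1<\dots<z_m<w',\qquad z_k\in H(S_{k\bmod2}).
$$

*Step I. If there is such a chain of length $2N$, there is one of every length $m$.*

Choose at most $N$ indices $k_1<k_2<\cdots$ in $\{1,\dots,m\}$. Let $z_{k_i}$ be whichever of the terms $2i-1$ and $2i$ of the given chain has the parity of $k_i$. Put $z_{-1}=w-\mathbf 1$, $z_0=w$ and $z_{m+1}=w'$, and fill in the other terms by linear interpolation.

The possible choices of indices give finitely many strictly increasing sequences. Their increments are bounded and bounded away from zero on $T_1$. For large $\rho$, they are therefore all convex for nodes with $x_{k+1}-x_k=\rho^{-k}$. Apply Lemma 6.4 to them with a common $C$.

For $1\le k\le m$, let $Y_k$ consist of those $A$ for which $\pi_{v_j}A-C\mathbf 1$ has the prescribed value at $j=-1,0,m+1$, and
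$$
\pi_{v_k}A\in H(S_{k\bmod2}+C\mathbf 1).
$$
These sets are full, and any $N$ of them meet. By Lemma 6.1 they have a common element $A$.

The sequence $z_k=\pi_{v_k}A-C\mathbf 1$ is convex and its first slope is positive, so it is strictly increasing. The terms $z_1,\dots,z_m$ are non-increasing in the level and exceed $w$, so they are fuzzy numbers. Lemma 6.2(a) gives $z_k\in H(S_{k\bmod2})$, as required.

*Step II.* Call $(w,w')$ *rich* if there is an alternating chain of length $2N$ between $w$ and $w'$. By Step I there is then one of length $4N+2$. Its term $z_{2N+1}$ splits $(w,w')$ into two rich pairs.

Starting from the rich pair $(w_0,w_{2N+1})$, after $j$ rounds of splitting we obtain $b_0<\dots<b_{2^j}$ with all consecutive pairs rich. Put
$$
L_j=2^{-j}\sum_{i=1}^{2^j}b_{i-1},\qquad U_j=2^{-j}\sum_{i=1}^{2^j}b_i .
$$
Then $L_j$ increases, $U_j$ decreases, and $U_j-L_j=2^{-j}(w_{2N+1}-w_0)$. Both sequences therefore converge uniformly to the same fuzzy number.

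Each of $H(S_0)$ and $H(S_1)$ contains a fuzzy number between $b_{i-1}$ and $b_i$, for every $i$. By convexity, each contains one between $L_j$ and $U_j$. The limit thus belongs to both closed sets, a contradiction. ∎

**Proposition 6.6.** *The restriction to $W$ of an admissible functional is a multiple of $\delta_t$ for some $t\in T_1$.*

*Proof.* By Lemma 6.5 we may assume that the restriction $\lambda$ is positive. The space $W$ contains the locally constant functions, which are dense in $C(T_1)$. Hence $\lambda$ is integration against a positive Radon measure.

Suppose that its support has at least two points. Then there are $f,g\ge0$ in $W$ with disjoint supports and $\lambda(f)=\lambda(g)=1$. Take an even $m\ge N+2$ and the nodes $0,1,\dots,2m+2$. Consider sequences of the form
$$
z_{2i}=i^2(f+g),\qquad z_{2i+1}=\tfrac12(z_{2i}+z_{2i+2})-y_i,\qquad y_0=f,\quad y_m=g. \tag{4}
$$
Computing second differences shows that such a sequence is convex exactly when
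$$
y_i\ge0\quad\text{and}\quad y_{i-1}+y_i\le f+g\qquad(1\le i\le m). \tag{5}
$$

No convex sequence (4) satisfies all the conditions $\lambda(y_i)=1$, $1\le i\le m-1$. Indeed, (5) would force $y_{i-1}+y_i=f+g$ on the support of $\lambda$. Since $m$ is even, this would give $f=g$ there.

If the condition of index $j$ is omitted, there is a solution. Set $y_j=0$, and alternate between $f$ and $g$ starting from each end. By Lemma 6.4, there is a single $w^*\in W$ such that each of these $m-1$ solutions has the form $(\pi_{v_k}A-w^*)_k$ for some $A\in\mathcal F$.

Let $Y_i$ consist of those $A$ for which $(\pi_{v_k}A-w^*)_k$ has the form (4) with $\lambda(y_i)=1$. The sets $Y_1,\dots,Y_{m-1}$ are full, any $N$ of them meet, and their intersection is empty. This contradicts Lemma 6.1. ∎

**Corollary 6.7.** *Every support functional is admissible.*

*Proof.* Let $J$ be a block. The indicator of $\{e_1\}\times J$ in $W$ is a difference of two distinct fuzzy numbers. By separation and Lemma 6.3, some admissible $\ell$ does not vanish on it. By Proposition 6.6, $\ell|_W=c\,\delta_{(e_1,a)}$ with $c\ne0$ and $a\in J$. Then $\ell\circ\pi_u=c\,\delta_{(u,a)}$ is admissible for every $u\in\mathbb S^{p-1}$. Thus $\delta_t$ is admissible for a dense set of $t$, and hence for all $t$ by continuity. ∎

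### 6.3. Admissible functionals on fuzzy sets

In this subsection, $\ell$ is admissible and upper semicontinuous on $\mathcal F$.

**Lemma 6.8.** *There is a finite set $Z\subset T$ such that $\ell(f)=0$ in each of the following cases.*

*(a) $f\in V$ vanishes on a neighborhood of $Z$.*

*(b) $f\in V$ satisfies $f(\cdot,a)=0$ for every level $a$ occurring in $Z$.*

*Proof.* Let $Z$ consist of those $t$ for which every neighborhood of $t$ contains the support of some $f\in V$ with $\ell(f)\ne0$.

Suppose that $Z$ has more than $N$ points. Choose $f_0,\dots,f_N$ with disjoint supports and $\ell(f_i)=1$, and choose $B$ as in (F2). Consider the sets
$$
\{A:s_A(t)=s_B(t)\}\quad(t\in T),\qquad\{A:\ell(A)=\ell(B)+1\}.
$$
They are full by Corollary 6.7, and any $N$ of them contain a common $B+f_i$. Their intersection is empty, contrary to Lemma 6.1(b). Hence $Z$ is finite.

*Part (a).* The support of $f$ is compact and disjoint from $Z$. By (F3), there are finitely many $\psi_j\ge0$ in $V$ with $|f|\le\sum_j\psi_j$, such that $\ell$ annihilates every function supported in the support of $\psi_j$. The Riesz decomposition in the vector lattice $V$ gives $f=\sum_jf_j$ with $|f_j|\le\psi_j$. Hence $\ell(f)=0$.

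*Part (b).* Write $f=A-A'$, and let $a_1,\dots,a_k$ be the levels occurring in $Z$. Given $\varepsilon>0$, choose disjoint blocks $J_i\ni a_i$ on which $|f|\le\varepsilon$. Let $g$ equal $A$ on these blocks and $A'$ elsewhere.

The $J_i$ and the remaining gaps divide $I$ into at most $2k+1$ blocks. On each of them $g$ is non-increasing, and from one to the next it rises by at most $\varepsilon$. Let $w(u,a)$ be the number of these blocks lying to the right of the one containing $a$. By (F1),
$$
w\in\mathcal F,\qquad g+\varepsilon w\in\mathcal F,\qquad\|g+\varepsilon w-A'\|\le(2k+1)\varepsilon .
$$
By (a), $\ell(g+\varepsilon w)=\ell(A)+\varepsilon\ell(w)$. Also by (a), $\ell(w)$ depends only on the values of $w$ at the levels $a_i$. These are integers between $0$ and $2k$, so $\ell(w)$ stays bounded as $\varepsilon\to0$. Upper semicontinuity gives $\ell(A)\le\ell(A')$, and the reverse inequality follows by symmetry. ∎

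The functional could still involve derivatives in $u$. We exclude this next.

**Lemma 6.9.** *There is an admissible finite linear combination $\mu$ of support functionals that agrees with $\ell$ on a dense subset of $\mathcal F$.*

*Proof.* *Step I. Smooth functions.* Call $f\in V$ smooth if every $f(\cdot,a)$ is smooth. For each level $a$ occurring in $Z$, fix a block $J_a\ni a$ containing no other such level. For $z=(u,a)\in Z$, fix a smooth $\psi_z$ equal to $1$ near $u$ and to $0$ near the other directions occurring in $Z$. Put
$$
P_z(\chi)=\ell\big((\psi_z\chi)\otimes1_{J_a}\big),\qquad\chi\in C^\infty(\mathbb S^{p-1}).
$$
By Lemma 6.8, $P_z(\chi)$ depends only on the germ of $\chi$ at $u$, and
$$
\ell(f)=\sum_{z=(u,a)\in Z}P_z(f(\cdot,a))\qquad\text{for smooth }f. \tag{6}
$$

Let the levels of $B$ be centered balls of radius $5$ before $J_a$, radius $3$ on $J_a$, and radius $1$ after it. Then $B\pm(\psi_z\chi)\otimes1_{J_a}\in\mathcal F$ when $\|\chi\|_{C^2}$ is small. Upper semicontinuity at $B$ shows that $P_z$ is continuous for the $C^2$ norm.

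*Step II. Averaging over rotations.* Let $\eta$ be a smooth probability density on $SO(p)$ with respect to Haar measure, and put $f_\eta=\int Rf\,\eta(R)\,dR$. The sections of $f_\eta$ are smooth, with $C^2$ norms bounded by a constant depending on $\eta$ times $\|f\|$.

We use the following barycenter formula [16, Section 10]. The integral of a real upper semicontinuous affine function against a Borel probability measure on a compact convex subset of a Banach space equals its value at the barycenter. Apply it on the closed convex hull of $\{RA:R\in SO(p)\}$, which is a compact subset of $\mathcal F$. Taking differences and using (6), we obtain
$$
\int\ell(Rf)\,\eta(R)\,dR=\ell(f_\eta),\qquad|\ell(f_\eta)|\le C_\eta\|f\|\qquad(f\in V). \tag{7}
$$

*Step III. Each $P_z$ is a multiple of an evaluation.* Suppose that this fails for $z=(u,a)$. Then there is a smooth $\chi$ with $\chi(u)=0$ and $P_z(\chi)=2$. Choose a compact neighborhood $U$ of the identity in $SO(p)$ such that, for all $R,R'\in U$,
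$$
P_z(RR'^{-1}\chi)>1,\qquad R^\top u'\ne R'^\top u,
$$
where $u'$ runs over the other directions occurring in $Z$. Fix $\eta$ supported in $U$ and $\varepsilon>0$ with $C_\eta\varepsilon<1$.

Let $R_1,\dots,R_N\in U$. For each distinct point $v$ among the $R_k^\top u$, select one index $k$ with $v=R_k^\top u$. The function $R_k^{-1}\chi$ vanishes at $v$. Cutting these functions off near the respective points and adding them, we obtain a smooth $h$ with $|h|\le\varepsilon$. It has the selected germ at each $v$ and vanishes near all points $R_k^\top u'$. By (6), the function $f=h\otimes1_{J_a}$ satisfies
$$
\ell(R_kf)>1\qquad(k=1,\dots,N).
$$
These inequalities persist under small changes of the $R_k$. By compactness of $U^N$, finitely many such functions $f_i$ suffice for all $N$-tuples.

Choose $B$ for these $f_i$ as in (F2). The sets
$$
Y_R=\{A:\ \|A-B\|\le\varepsilon,\ \ \ell(RA)\ge\ell(RB)+1\},\qquad R\in U,
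$$
are full by Corollary 6.7, and any $N$ of them contain a common $B+f_i$. By Lemma 6.1(b) they have a common element $A$. Applying (7) to $A-B$ gives $1\le C_\eta\varepsilon$, a contradiction.

*Step IV.* By (6) and Step III, $\ell$ agrees on smooth functions with a finite linear combination $\mu$ of support functionals. Since $\eta$ in (7) is arbitrary, each $A\in\mathcal F$ satisfies $\ell(RA)=\mu(RA)$ for almost every $R$. This proves agreement on a dense set.

If $A\in H(S)$, it also gives $\min_{RS}\mu\le\mu(RA)\le\max_{RS}\mu$ for almost every $R$. Letting $R$ tend to the identity shows that $\mu$ is admissible. ∎

**Proposition 6.10.** *The functional $\ell$ agrees on a dense subset of $\mathcal F$ with a multiple of a single support functional.*

*Proof.* Take $\mu$ from Lemma 6.9, and assume $\mu\ne0$. Grouping its terms by lines through the origin, write
$$
\mu(f)=\sum_{i=1}^k\lambda_i(\pi_{u_i}f),
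$$
where the unit vectors $u_i$ are pairwise linearly independent and the $\lambda_i$ are non-zero finitely supported signed measures on $T_1$.

Suppose that $k\ge2$. A generic linear map $\mathbb R^p\to\mathbb R^2$ keeps the $u_i$ pairwise independent. Normalize it to send $u_1,u_2$ to the canonical basis, and let $(\beta_i,\gamma_i)$ be the image of $u_i$. Then $\beta_i\gamma_i\ne0$ for $i\ge3$. For any $v,v'\in\mathbb R^p$, the functional
$$
f\longmapsto\lambda_1(\pi_vf)+\lambda_2(\pi_{v'}f)+\sum_{i\ge3}\lambda_i(\pi_{\beta_iv+\gamma_iv'}f) \tag{8}
$$
has the form $\mu\circ M$, so it is admissible.

Choose generic vectors $v_0,\dots,v_{N+1}$ in a plane. They are pairwise independent, and each is independent of every vector in the finite set
$$
E=\{\beta_iv_j+\gamma_iv_{j'}:\ i\ge3,\ j\ne j'\}.
$$
Indeed, the relevant determinants are non-zero polynomials in the $v_j$. Put $y_j=\lambda_1\circ\pi_{v_j}$ for odd $j$ and $y_j=\lambda_2\circ\pi_{v_j}$ for even $j$. By (F3), there are $f_j\in V$ with $y_j(f_j)=1$ and $\pi_vf_j=0$ for all $v\in E\cup\{v_l:l\ne j\}$. Define
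$$
g_j=\sum_{l=j}^{N+1}(-1)^{N+1-l}f_l,\qquad j=1,\dots,N+1,
$$
and choose $B$ for the $g_j$ as in (F2).

For $1\le j\le N+1$, let $Y_j$ consist of those $A$ for which $f=A-B$ satisfies
$$
\pi_vf=0\ \ (v\in E\cup\{v_0\}),\qquad\pi_{v_{N+1}}f=\pi_{v_{N+1}}f_{N+1},\qquad y_{j-1}(f)+y_j(f)=0 .
$$
Given the first condition, the last one says that a functional of the form (8) vanishes at $f$. Thus $Y_j$ is full. The element $B+g_j$ belongs to every $Y_i$ with $i\ne j$. A common element of all the $Y_j$, however, would give $y_0(f)=\dots=y_{N+1}(f)=0$ and also $y_{N+1}(f)=1$. This contradicts Lemma 6.1.

Hence $k=1$. Composing with a rotation shows that $\lambda_1\circ\pi_{e_1}$ is admissible. By Proposition 6.6, $\lambda_1$ has a single atom. ∎

### 6.4. Proofs of the main results

**Proof of Theorem 4.1.** The alternatives are incompatible by Proposition 3.4. Assume that $D_\Phi$ does not collapse, and fix $A$ and $\mathcal X$.

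*Step I. $D_\Phi\ge D_{FT}$.* Let $\phi\in\Phi$ and $\inf\phi<r<\sup\phi$. By Lemma 6.3 and Proposition 6.10, there are a multiple $\mu$ of a support functional and a constant $c$ such that $\phi<r$ is equivalent to $\mu<c$ on a dense set. Here $\mu\ne0$, since $\{\phi<r\}$ and $\{\phi>r\}$ are non-empty and open.

By density, $\mu\le c$ on the first of these sets and $\mu\ge c$ on the second. Small translations move $\mu$ in either direction, so
$$
\{\phi<r\}\subset\{\mu<c\},\qquad\{\phi>r\}\subset\{\mu>c\}.
$$
If $r<\phi(A)$, it follows that $\{\mu\ge\mu(A)\}\subset\{\phi\ge r\}$. Thus
$$
P(\phi(\mathcal X)\ge r)\ge D_{FT}(A;\mathcal X).
$$
This is trivial for $r\le\inf\phi$. Letting $r\uparrow\phi(A)$ bounds one tail in (2). The other is treated symmetrically.

*Step II. $D_\Phi\le D_{FT}$.* Step I and Corollary 6.7 give
$$
H(S)=\Big\{B\in\mathcal F:\ \min_{Q\in S}s_Q\le s_B\le\max_{Q\in S}s_Q\ \text{ on }T\Big\}. \tag{9}
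$$
Since $T$ is separable, $\{\mathcal X\in H(S)\}$ is an event.

Fix $t=(u,\alpha^-)$. Let $O$ be either $\{B:s_B(t)<s_A(t)\}$ or $\{B:s_B(t)>s_A(t)\}$. The fuzzy sets that are step functions of the level, with finitely many jumps, all in $\mathbb Q\cup\{\alpha\}$, form a separable space. Let $Q_1,Q_2,\dots$ be dense in its intersection with $O$, and put $H_k=H(\{Q_1,\dots,Q_k\})$. By (9), $H_k\subset O$.

We claim that $H_k\uparrow O$. Let $B\in O$ and $t'=(v,b)\in T$. Some step fuzzy set of the above kind, with at most one jump, agrees with $B$ at the levels $\alpha^-$ and $b$. Translating it slightly in the directions $\pm v$ and approximating, we find $i,j$ with
$$
s_{Q_i}(t')<s_B(t')<s_{Q_j}(t').
$$
These inequalities persist near $t'$. By compactness of $T$ and (9), $B\in H_k$ for some $k$, which proves the claim.

Since $A\notin H_k$, there is $\phi\in\Phi$ such that one of $\{\phi\le\phi(A)\}$ and $\{\phi\ge\phi(A)\}$ is disjoint from $H_k$. Therefore
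$$
D_\Phi(A;\mathcal X)\le P(\mathcal X\notin H_k)\longrightarrow P(\mathcal X\notin O).
$$
Taking the infimum over $t$ and the two choices of $O$ completes the proof. ∎

**Proof of Corollary 4.2.** The assumptions imply P1 and P3a, and each $\phi\in\Phi$ extends to an admissible functional that is continuous on $\mathcal F$. If $D_\Phi$ does not collapse, Proposition 6.10 and continuity show that $\phi$ is a multiple of a support functional. Conversely, if all features have that form, then $D_\Phi\ge D_{FT}$ and Proposition 3.4 applies. ∎

**Proof of Corollary 4.3.** By Theorem 4.1 the depth is $D_{FT}$, which satisfies P2 for $F$-symmetry. Following [9, Example 6.9], give equal probabilities to the intervals $[1,5]$, $[-2,4]$, $[1,3]$ and $[2,6]$, placed on the first axis of $\mathbb R^p$. This variable is (mid, spr)-symmetric about $[1/2,9/2]$, whose depth is $1/4$. The interval $[1,9/2]$ has depth $1/2$. ∎

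**Proof of Theorem 4.4.** Replace $I$ by a single point. Then (F1)–(F3) describe $\mathcal K_c(\mathbb R^p)$, and all the preceding proofs apply, the conditions on levels being vacuous. In particular, $W=\mathbb R^2$.

We first show that $\Phi$ is separating, using only Lemmas 6.2 and 6.3. Let $K\subset W$ be the common kernel of the admissible functionals. It is invariant under reflection, which exchanges the two coordinates. Apply P4a to the constant random set $\{0\}$. For each $B\ne\{0\}$, some feature distinguishes a positive multiple of $B$ from $\{0\}$. By Lemma 6.3, some admissible functional then does not vanish at $B$.

Thus $K$ contains neither $(1,1)$ nor $(1,-1)$, which represent $[-e_1,e_1]$ and $\{e_1\}$. Hence $K=\{0\}$. If $A\ne A'$, then $\pi_uA\ne\pi_uA'$ for some $u$, so an admissible functional $\ell\circ\pi_u$ distinguishes them. Therefore $A'\notin H(\{A\})$, and $\Phi$ is separating. The dichotomy of Theorem 4.1 follows.

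It remains to prove openness for $n\ge2$. Let samples $S_k$ of size $n$ converge to $S$, and let $C_k$ have depth at least $2/n$ in $S_k$. Suppose that $\|C_k\|\to\infty$ along a subsequence. After rescaling by $\|C_k\|^{-1}$, Blaschke's selection theorem gives an element of norm one in the hull of the single observation $\{0\}$. This contradicts separation.

Hence $(C_k)$ is bounded and has a convergent subsequence. By (3) and continuity of the features, its limit has depth at least $2/n$ in $S$. The samples with maximal depth above $1/n$ therefore form a closed set. ∎

**Proof for Example 5.2.** Take a sample $A_1,\dots,A_n$ with $n=3(p+1)+1$, and write $\zeta(A)=(s_A(e_1,1),s_A(-e_1,1))$. Consider the planar sets $\operatorname{conv}\{\zeta(A_i):i\notin J\}$ with $|J|=p+1$. Any three of them meet, so by Helly's theorem they have a common point $z$.

Let $H$ be the hull for the family of support functionals, and put
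$$
Y_j=H(\{A_i:i\ne j\})\cap\{A:\zeta(A)=z\}.
$$
These sets are full for that family. Any $p+1$ of them contain a common convex combination of the remaining observations. By Proposition 3.4, Lemma 6.1 applies with $N=p+1$ and gives a common element $A$.

The additional feature of $A$ is the sum of the coordinates of $z$. For every $j$, it lies between the least and greatest values of that feature on $\{A_i:i\ne j\}$. By (3), $A$ has depth at least $2/n$. ∎

## 7. Concluding remarks

For fuzzy sets in dimension at least two, the Tukey depth is the only depth of halfspace type that separates fuzzy sets, satisfies P1 and P3a, and has a centerpoint property. The proof shows where the rigidity comes from. Monotonicity makes the halfspaces linear. Invariance supplies many copies of each halfspace. Unless these come from support functionals, they yield arbitrarily large systems of constraints that are inconsistent although all their small subsystems are consistent.

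Collapse concerns the worst sample of each size. A depth with additional features may still be useful within a particular model, or for flagging outliers. Our results also do not cover integrated or distance-based depths, or definitions that use only one tail of each feature.

In dimension one, the affine group is too small to force uniqueness, as Example 5.2 shows. Theorem 4.1 still applies to any depth for fuzzy numbers obtained by restricting a planar depth that satisfies its assumptions. We leave open the description of all non-collapsing depths of halfspace type for fuzzy numbers.

## References

[1] K.A. Baker, A.F. Pixley, Polynomial interpolation and the Chinese remainder theorem for algebraic systems, Math. Z. 143 (1975) 165–174.

[2] A. Basu, T. Oertel, Centerpoints: a link between optimization and convex geometry, SIAM J. Optim. 27 (2017) 866–889.

[3] I. Cascos, Q. Li, I. Molchanov, Depth and outliers for samples of sets and random sets distributions, Aust. N. Z. J. Stat. 63 (2021) 55–82.

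[4] A. Chakraborty, P. Chaudhuri, On data depth in infinite dimensional spaces, Ann. Inst. Stat. Math. 66 (2014) 303–324.

[5] P. Diamond, P. Kloeden, Metric Spaces of Fuzzy Sets: Theory and Applications, World Scientific, 1994.

[6] D.L. Donoho, M. Gasko, Breakdown properties of location estimates based on halfspace depth and projected outlyingness, Ann. Stat. 20 (1992) 1803–1827.

[7] S. Dutta, A.K. Ghosh, P. Chaudhuri, Some intriguing properties of Tukey's half-space depth, Bernoulli 17 (2011) 1420–1434.

[8] R.J. Gardner, D. Hug, W. Weil, Operations between sets in geometry, J. Eur. Math. Soc. 15 (2013) 2297–2352.

[9] L. González-De La Fuente, A. Nieto-Reyes, P. Terán, Statistical depth for fuzzy sets, Fuzzy Sets Syst. 443 (2022) 58–86.

[10] L. González-De La Fuente, A. Nieto-Reyes, P. Terán, Properties of statistical depth with respect to compact convex random sets. The Tukey depth, arXiv:2206.14490.

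[11] L. González-De La Fuente, A. Nieto-Reyes, P. Terán, Statistical depth and support medians for fuzzy data, arXiv:2310.13478.

[12] L. González-De La Fuente, A. Nieto-Reyes, P. Terán, On the continuity of the Tukey depth function for fuzzy data, arXiv:2609.18322.

[13] G. Louvet, D. Paindaveine, Halfspace depth on metric spaces: axioms and geometry, arXiv:2612.28949.

[14] K. Mosler, Y. Polyakova, General notions of depth for functional data, arXiv:1208.1981.

[15] S. Nagy, T. Mrkvička, A. Elías, Which depth to use to construct functional boxplots?, arXiv:2409.18603.

[16] R.R. Phelps, Lectures on Choquet's Theorem, 2nd ed., Lecture Notes in Mathematics 1757, Springer, 2001.

[17] R. Rado, A theorem on general measure, J. Lond. Math. Soc. 21 (1946) 291–300.

[18] J.W. Tukey, Mathematics and the picturing of data, in: Proceedings of the International Congress of Mathematicians (Vancouver, 1974), vol. 2, 1975, pp. 523–531.

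[19] M.L.J. van de Vel, Theory of Convex Structures, North-Holland, 1993.

[20] L.A. Zadeh, Fuzzy sets, Inf. Control 8 (1965) 338–353.
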